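# Computational Mechanics of Symmetry: Groups and Generators, Crystals and Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Words act on a process's causal states, and the subgroups of the resulting monoid are regarded as the process's symmetries. We determine which groups these can be, for stationary processes over finite alphabets. Every symmetry group of a process with an $n$-state hidden Markov model embeds in the group of Euclidean motions $\mathbb R^{n-1}\rtimes\mathrm{Sym}(n)$, however many causal states there are. Every finitely generated subgroup of that group occurs. We prove the corresponding result for quantum generators. With no bound on their finite size, classical generators give exactly the countable virtually free abelian groups, and quantum generators exactly the linear groups over finitely generated fields of characteristic zero. Time-reversing finite $\epsilon$-machines gives exactly the finitely generated virtually abelian groups. For any process, a semigroup of words that acts as a group in both directions of time gives the same group, up to torsion-free abelian normal subgroups. Whether a rational hidden Markov model has a nontrivial symmetry is undecidable.

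**Keywords:** causal states, symmetry, monoids, hidden Markov models, quantum generators, time reversal.

## I. Introduction

Crystallography draws much of its power from a prohibition. A lattice admits only certain symmetry groups, so an observed symmetry can refute a proposed structure. The study of patterns in time has had no comparable list of permitted groups.

It does have a candidate for the groups themselves. Shalizi and Crutchfield [1] required a theory of pattern to be algebraic, and met the requirement by showing that an $\epsilon$-machine's transitions generate a monoid, the *semigroup machine*. In a remark after their Proposition 1, they read its subgroups as symmetries of the process.

That reading raises a question which, to our knowledge, has not been asked. **Which groups can appear, and what does their appearance say about the mechanism behind the data?** An $\epsilon$-machine describes an observer's knowledge. Even a two-state mechanism can give it a continuum of states, leaving room for groups that seem unrelated to anything inside the source.

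We show that the source must nevertheless carry them. For stationary processes over finite alphabets, each symmetry group is a group of reversible operations on a memory no larger than that of *any* finite generator of the process. That memory is classical if the generator is. For finitely generated groups there is no other restriction.

The exposition runs as follows. Section II reviews earlier work, and Sec. III defines the machine, its symmetries and its generators. Section IV proves the restriction and its converse. Section V identifies the symmetry groups of five classes of processes. Section VI compares the two directions of time, with no finiteness assumption, for words that form a group in both. Section VII shows that the presence of symmetry is undecidable for hidden Markov models. An appendix states the results we borrow.

## II. Symmetries

### A. Algebraic Patterns

The semigroup machine of Ref. [1, App. D] goes back to Young [2]. Rupe and Crutchfield [3] develop the view of patterns as generalized symmetries, chiefly through the finite semigroups of sofic shifts. Carlsson and Yu [4] give a prime decomposition for probabilistic automata. Reference [1, App. C] observes that forward and reverse causal states differ, and Ellison *et al.* [5] show that one set may be finite while the other is infinite. None of this work classifies the groups, or compares them across generators or directions of time.

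### B. Groups of Positive Maps

The closest mathematical precedent is Flor's theorem [6]: a group of nonnegative matrices is isomorphic to a group of monomial matrices. It does not answer our question, because the transition matrices behind a symmetry need not form a group. They are invertible only in their effect on certain predictions, and only up to factors that depend on the causal state.

To recover a true group we use a minimal idempotent in a compact convex semigroup of positive maps. This device comes from the theory of operations that preserve a family of quantum states [7–9]. We combine it with the Choi–Effros theorem [10]. Benoist, Pellegrini and Szczepanek [11] attach a compact unitary group to the "dark subspaces" of a quantum trajectory. Their group belongs to a given model, whereas ours belong to the observed process and need not be compact.

### C. Limits on Generators

The optimality theorems of Ref. [1] compare causal states with other functions of the past. Generators can have less state entropy than the $\epsilon$-machine [12], so other arguments are needed to constrain them. Heller [13] characterizes classical generators by invariant polyhedral cones. Cone and spectral arguments show that finite classical, quantum and general linear models generate successively more processes [14–16]. Ranks and spectra bound the quantum memory from below [17, 18]. Symmetry groups give a different kind of bound, and we determine exactly how much memory each finitely generated group demands.

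## III. Words Acting on Predictions

### A. The Semigroup Machine

A *process* is a stationary stochastic process over a finite alphabet $\mathcal A$. We write $\mathrm P(w)$ for the probability of a word and $\lambda$ for the null word. For a real function $f$ on words, $f\cdot w$ is the function $u\mapsto f(wu)$.

We identify a causal state with its *morph* $\sigma$, where $\sigma(w)$ is the probability that $w$ comes next, given the history. Let $x_k$ be the last $k$ symbols of the history. By martingale convergence, almost surely

$$\sigma(w)=\lim_{k\to\infty}\mathrm P(x_kw)/\mathrm P(x_k).\tag{1}$$

Let $\pi$ be the distribution of $\sigma$. Its entropy is the statistical complexity $C_\mu$. Reading $w$ moves $\sigma$ to

$$\sigma^w=(\sigma\cdot w)/\sigma(w),$$

which is undefined when $\sigma(w)=0$.

**Definition 1 (Semigroup Machine)** *Write $u\equiv v$ if, for $\pi$-almost every $\sigma$, the states $\sigma^u$ and $\sigma^v$ are equal or both undefined. The semigroup machine $M$ is the monoid of equivalence classes of words.*

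Stationarity gives $\int\sigma(w)1_N(\sigma^w)\,d\pi\le\pi(N)$ for each measurable set $N$. Almost no state is therefore sent into a given null set. It follows that $\equiv$ respects concatenation, and that every set of full measure contains one which is closed under all defined updates.

We fix such a closed set $\Omega$, on which all of the countably many relations $u\equiv v$ hold exactly. We shrink it when further almost-sure properties are needed. For a finite $\epsilon$-machine, $M$ is the monoid of Ref. [1], up to the order of multiplication.

**Definition 2 (Symmetry Groups)** *A symmetry group of a process is a subset $G\subseteq M$ that is a group under the multiplication of $M$. Its identity $e$ may be any idempotent.*

Given $G$, let $S$ be the set of words representing its elements, and $S_1$ the set of words representing $e$. For $s\in S$, let $s'$ be any word representing the inverse. Let

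$$Y=\{\sigma\in\Omega:\sigma^e=\sigma\}.$$

Since $ss'\in S_1$, each $s\in S$ is defined on all of $Y$ and permutes it. Since $g=eg$, and $e$ maps its domain into $Y$, the action of $G$ on $Y$ is faithful.

### B. Generators

**Definition 3 (Memories and Generators)** *A memory is an algebra $\mathfrak A=\bigoplus_i\mathrm{Mat}_{d_i}(\mathbb C)$, of size $|\mathfrak A|=\sum_i d_i<\infty$. It is classical if every $d_i=1$. A generator on $\mathfrak A$ consists of completely positive (CP) maps $T_a$, $a\in\mathcal A$, whose sum preserves the trace, and a density matrix $\rho$ fixed by that sum. It generates the process $\mathrm P(w)=\operatorname{tr}(\rho T_w)$.*

Maps act on the right, and $T_{uv}=T_uT_v$. A generator on $\mathbb C^n$ is an $n$-state hidden Markov model. A generator on $\mathrm{Mat}_d(\mathbb C)$ is a $d$-level quantum source.

For self-adjoint $X\in\mathfrak A$, put $\hat X(w)=\operatorname{tr}(XT_w)$, so that $\widehat{XT_w}=\hat X\cdot w$. The ratio in Eq. (1) is $\hat X_k(w)$, where $X_k=\rho T_{x_k}/\mathrm P(x_k)$. By compactness, we may assume that every $\sigma\in\Omega$ equals $\hat X$ for some density matrix $X$. In particular, $V=\operatorname{span}\Omega$ is finite-dimensional. It is closed under every map $f\mapsto f\cdot w$.

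**Definition 4 (Motions of a Memory)** *$\Gamma(\mathfrak B)$ is the group of CP maps of the memory $\mathfrak B$ that have CP inverses, modulo positive scalars.*

These maps have the form $X\mapsto C^\dagger XC$, where $C$ is invertible and permutes the blocks of $\mathfrak B$ (App. A). Thus $\Gamma(\mathrm{Mat}_d)=\mathrm{PGL}_d(\mathbb C)$.

The group $\Gamma(\mathbb C^n)$ consists of the invertible nonnegative monomial matrices, modulo scalars. Taking logarithms gives

$$\Gamma(\mathbb C^n)\cong\mathbb R^{n-1}\rtimes\mathrm{Sym}(n),\qquad \mathbb R^{n-1}=\mathbb R^n/\mathbb R(1,\dots,1).$$

It acts by rigid motions on the space of log-odds.

### C. Sectors

The words of $S_1$ fix every $y\in Y$, but their probabilities may vary with $y$. We first separate the states that they distinguish in this way.

**Definition 5 (Sectors)** *Two states of $Y$ are in the same sector if they give equal probability to each $t\in S_1$. For a sector $J$, that probability is $\chi_J(t)$, and $W_J=\operatorname{span}J$.*

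Thus $\chi_J$ is positive and multiplicative, and $f\cdot t=\chi_J(t)f$ for $f\in W_J$.

**Lemma 1 (Sector Lemma)** *Suppose $V$ is finite-dimensional and $G$ is nontrivial.*

1. *There are finitely many sectors, and the $W_J$ are linearly independent. Some $t_0\in S_1$ makes all the $\chi_J(t_0)$ distinct.*
2. *$G$ permutes the sectors, and $f\mapsto f\cdot s$ is a bijection $W_J\to W_{Js}$.*
3. *There are numbers $c_J(s)>0$, with $c_J(sr)=c_J(s)c_{Js}(r)$ for $s,r\in S$ and $c_J=\chi_J$ on $S_1$, such that*
$$fR_s=(f\cdot s)/c_J(s)\qquad(f\in W_J)$$
*defines a representation of $G$ on $W=\bigoplus_JW_J$. If $R_g$ preserves every $W_J$ and is scalar on each, then $g=e$.*

*Proof.* Take finitely many sectors, and words $t_1,\dots,t_p\in S_1$ that between them distinguish every pair. Choose positive integers $m_i$ off finitely many hyperplanes. Then $t_0=t_1^{m_1}\cdots t_p^{m_p}$ distinguishes all these sectors at once. Their spans lie in different eigenspaces of $f\mapsto f\cdot t_0$, so there are at most $\dim V$ sectors. This proves (1).

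For $y\in Y$, $s\in S$ and $t\in S_1$, we have $y^{st}=y^s$, and so

$$y^s(t)=y(sts')/y(ss').$$

Both words on the right lie in $S_1$. The sector of $y^s$ thus depends only on the sector of $y$. The words $ss'$ and $s's$ act on each sector's span as positive scalars, which gives (2).

Fix bases of the $W_J$. Let $c_J(s)$ be the absolute determinant of $W_J\to W_{Js}$, raised to the power $1/\dim W_J$. Then $R_{sr}=R_sR_r$, and $R_t$ is the identity for $t\in S_1$. Hence $R_s=R_{s'}^{-1}$ depends only on the class of $s$.

Finally, $yR_g$ is a positive multiple of $y^g$, and proportional morphs are equal. If $R_g$ is scalar on each $W_J$, then $g$ fixes $Y$ pointwise and $g=e$. QED.

## IV. Restriction and Realization

**Theorem 1 (Symmetries Are Motions of a Memory)** *Suppose a process has a generator on $\mathfrak A$. Each of its symmetry groups embeds in $\Gamma(\mathfrak B)$ for some memory with $|\mathfrak B|\le|\mathfrak A|$. If $\mathfrak A$ is classical, so is $\mathfrak B$.*

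*Proof.* We may assume that $G$ is nontrivial.

*Step 1: a bounded semigroup.* Say that $X\ge0$ *lies over* $J$ if $\hat X\in W_J$. Such elements form a convex cone, whose image under $X\mapsto\hat X$ contains $J$. Choose one, $X_J$, of greatest rank. Its support projection $p_J$ dominates the supports of all the others. Put $\mathfrak A_J=p_J\mathfrak Ap_J$.

Every positive $X\in\mathfrak A_J$ satisfies $X\le\gamma X_J$ for some $\gamma$. Also, $X_JT_s$ lies over $Js$. Therefore $T_s$ maps $\mathfrak A_J$ into $\mathfrak A_{Js}$.

On the external direct sum $\mathfrak D=\bigoplus_J\mathfrak A_J$, define CP maps by

$$X\Phi_s=XT_s/c_J(s)\in\mathfrak A_{Js}\qquad(X\in\mathfrak A_J).$$

They satisfy $\Phi_{sr}=\Phi_s\Phi_r$. For $t\in S_1$,

$$\operatorname{tr}(X_J\Phi_t)=\hat X_J(t)/\chi_J(t)=\operatorname{tr}X_J.$$

The maps $\Phi_t$, $t\in S_1$, are therefore uniformly bounded. Their closed convex hull $\mathcal K$ is a compact convex semigroup of CP maps, each of which preserves every summand of $\mathfrak D$.

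*Step 2: an idempotent that absorbs $\mathcal K$.* Each $\kappa\in\mathcal K$ has bounded powers. Their Cesàro means converge to an idempotent in $\mathcal K$, whose range is the fixed space of $\kappa$. Let $E\in\mathcal K$ be an idempotent of least rank.

The fixed space of $E\kappa E$ lies in the range of $E$. By minimality it is the whole range. Consequently

$$E\kappa E=E\qquad\text{for all }\kappa\in\mathcal K.\tag{2}$$

By App. A, each nonzero range $\mathfrak A_JE$ is completely order isomorphic to a memory $\mathfrak B_J$, classical if $\mathfrak A$ is. We identify $\mathfrak DE$ with $\mathfrak B=\bigoplus_J\mathfrak B_J$.

*Step 3: a faithful action.* Define CP maps of $\mathfrak B$ by $X\Psi_s=X\Phi_sE$. Suppose $s_1,\dots,s_m\in S$ and $s_1\cdots s_m\in S_1$. Inserting words of $S_1$ between the $s_i$ gives another word of $S_1$. By multilinearity and continuity,

$$\Phi_{s_1}E\,\Phi_{s_2}E\cdots E\,\Phi_{s_m}\in\mathcal K.$$

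Equation (2) now shows that $\Psi_{s_1}\cdots\Psi_{s_m}$ is the identity. The case $m=2$ says that $\Psi_s$ has the CP inverse $\Psi_{s'}$, and so depends only on the class of $s$. The case $m=3$ says that $\Psi$ is a homomorphism on $G$.

Let $\mathcal U$ consist of the self-adjoint tuples in $\mathfrak D$ whose $J$-component $X$ has $\hat X\in W_J$ for every $J$. Taking hats componentwise gives a surjection $q:\mathcal U\to W$. Each $\Phi_s$ preserves $\mathcal U$, and $q(X\Phi_s)=q(X)R_s$. Every element of $\mathcal K$ therefore preserves both $\mathcal U$ and $q$. It follows that

$$q(\mathcal UE)=W,\qquad q(X\Psi_g)=q(X)R_g\quad(X\in\mathcal UE).\tag{3}$$

In particular, no $\mathfrak B_J$ vanishes. If $\Psi_g$ is scalar, so is $R_g$, and $g=e$. Thus $G$ embeds in $\Gamma(\mathfrak B)$.

*Step 4: the size of $\mathfrak B$.* The supports $p_J$ may overlap, so it remains to count. Order the sectors by increasing $\chi_J(t_0)$. Fix $J$, and let $Q\in\mathfrak A$ be the sum of the $X_I$ over all earlier sectors $I$.

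Put $k=|\mathfrak B_J|$. A maximal chain of projections in $\mathfrak B_J$ gives elements

$$0=Z_0\le Z_1\le\dots\le Z_k$$

of $\mathfrak A_JE$, such that no multiple of $Z_i$ dominates $Z_{i+1}$.

Suppose $Q+Z_i$ and $Q+Z_{i+1}$ had the same rank in $\mathfrak A$. Then $Z_{i+1}\le\gamma(Q+Z_i)$ for some $\gamma$. Apply $T_{t_0}^m/\chi_J(t_0)^m$ to this inequality. The image of $Q$ is positive and has trace

$$\sum_{I<J}\bigl(\chi_I(t_0)/\chi_J(t_0)\bigr)^m\operatorname{tr}X_I\longrightarrow0.$$

Along a subsequence, $\Phi_{t_0}^m$ tends to some $\kappa\in\mathcal K$, and we obtain $Z_{i+1}\kappa\le\gamma Z_i\kappa$. Applying $E$ and using Eq. (2) gives $Z_{i+1}\le\gamma Z_i$, a contradiction.

The rank thus rises at each of the $k$ steps. Since $Z_k$ is supported in $p_J$,

$$\operatorname{rank}(Q+X_J)\ge\operatorname{rank}(Q+Z_k)\ge\operatorname{rank}Q+|\mathfrak B_J|.$$

Summing over the sectors gives $|\mathfrak B|\le|\mathfrak A|$. QED.

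*Remark.* This is an optimality theorem against generative rivals. A generator may use fewer states and less entropy than the $\epsilon$-machine, but it must have room for each of the machine's symmetry groups.

For the converse we interleave chosen operations with resets, in the manner of Jaeger's probability clock [14].

**Lemma 2 (Reset Lemma)** *Let $\Theta_1,\dots,\Theta_m$ be CP maps of a memory $\mathfrak B$. Let $\Delta$ be the monoid they generate, modulo positive scalars. There is a mixing process with a generator on $\mathfrak B$ such that every subgroup of $\Delta$ embeds in $M$. Its $C_\mu$ can be made arbitrarily small.*

*Proof.* Write $\operatorname{tr}(X\Theta_j)=\operatorname{tr}(XF_j)$ with $F_j\ge0$. Given $0<\eta<1$, choose $c>0$ with $c\sum_jF_j\le\eta1$. Split the invertible element $1-c\sum_jF_j$ into positive summands $D_l$ that span $\mathfrak B$. In the classical case, take the $D_l$ to be multiples of the minimal projections.

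For a density matrix $\rho_0$, define letters $a_j$ and *resets* $b_l$ by

$$T_{a_j}=c\,\Theta_j,\qquad XT_{b_l}=\operatorname{tr}(XD_l)\,\rho_0.\tag{4}$$

The sum of these maps preserves the trace. It is a convex combination of a channel and replacement by $\rho_0$, the latter with weight $1-\eta$. It therefore has a unique stationary state $\rho$, and the process is mixing.

Because the $D_l$ span $\mathfrak B$, the map $X\mapsto\hat X$ is injective. Almost every history has a last reset. The causal states thus correspond exactly to the rays of the nonzero elements $\rho_0\Theta_w$, and each has positive probability. The word since the last reset has length at least $k$ with probability at most $\eta^k$. Its entropy, and hence $C_\mu$, tends to zero with $\eta$.

Proportional maps act identically on causal states, so there is a homomorphism $\Delta\to M$. Let $g\ne e$ lie in a subgroup of $\Delta$ with identity $e$, and choose representatives $\Theta_g,\Theta_e$. The map $\Theta_g$ preserves the range of $\Theta_e$. It is not scalar there, since otherwise $\Theta_g\propto\Theta_e\Theta_g\propto\Theta_e$.

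The self-adjoint $X$ for which $X\Theta_e$ is zero or an eigenvector of $\Theta_g$ therefore lie in finitely many proper subspaces. There are only countably many pairs $(e,g)$, so we can choose an invertible $\rho_0$ outside all these subspaces. Then $e$ and $g$ send $\rho_0$ to different causal states. The homomorphism is injective on every subgroup. QED.

**Theorem 2 (Finitely Generated Motions Are Symmetries)** *Let $\Delta$ be a finitely generated subgroup of $\Gamma(\mathfrak B)$. There is a mixing process with a generator on $\mathfrak B$ whose causal states are in bijection with $\Delta$. Its semigroup machine consists of the right multiplications by $\Delta$ and the constant maps. Its $C_\mu$ can be made arbitrarily small. If $\mathfrak B=\mathbb C^n$, the time-reversed process has at most $n$ causal states.*

*Proof.* Apply Lemma 2 to generators of $\Delta$ and their inverses. The orbit of $\rho_0$ is free and consists of invertible elements. Every reset is thus possible in every causal state, and words containing a reset act as constants. This gives all but the last assertion.

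A hidden Markov model with positive stationary vector $\rho$ is reversed by

$$\tilde T_a(j,i)=\rho_i\,T_a(i,j)/\rho_j.\tag{5}$$

Here $\rho\ge(1-\eta)\rho_0>0$. Each $T_{a_j}$ is monomial, and $T_{b_l}$ vanishes outside row $l$. So every $\tilde T_a$ has at most one nonzero entry in each row, and $\tilde T_{b_l}$ leads only to state $l$. Almost every history of the reversed process contains a reset and hence determines the hidden state. QED.

**Corollary 1 (The Crystallographic Restriction)** *A finitely generated group is a symmetry group of some hidden Markov model with at most $n$ states if and only if it embeds in $\mathbb R^{n-1}\rtimes\mathrm{Sym}(n)$. It is a symmetry group of some generator of size at most $d$ if and only if it embeds in some $\Gamma(\mathfrak B)$ with $|\mathfrak B|\le d$. Neither "only if" needs finite generation.*

*Proof.* Combine Theorems 1 and 2. For $k<n$, embed $\Gamma(\mathbb C^k)$ in $\Gamma(\mathbb C^n)$ by normalizing the determinant to $\pm1$ and padding with an identity matrix. QED.

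**Corollary 2 (The Price of a Finite Symmetry)** *Among processes with a given finite symmetry group $G$, the least number of hidden Markov states is the least degree of a faithful permutation representation of $G$. If $G$ is nonabelian and simple, the least size of an arbitrary generator is the least dimension of a faithful complex projective representation.*

*Proof.* A finite subgroup of $\mathbb R^{n-1}\rtimes\mathrm{Sym}(n)$ injects into $\mathrm{Sym}(n)$, which gives the first claim.

For the second, let $G\le\Gamma(\mathfrak B)$ with $|\mathfrak B|\le d$. If $G$ permutes the blocks nontrivially, it acts faithfully on at most $d$ points. Having trivial center, it then embeds in $\mathrm{PGL}_d(\mathbb C)$. Otherwise it maps to the product of the blocks' projective linear groups. The kernel consists of positive rescalings of the blocks, so it is torsion-free and hence trivial. By simplicity, $G$ embeds in one factor. Theorem 2 gives the converses. QED.

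*Remark 1.* For $n\ge9$, faithful projective representations of the alternating group on $n$ letters have dimension at least $n-1$ [19]. Theorem 2 therefore gives $n$-state processes, with arbitrarily small $C_\mu$, for which every quantum generator needs at least $n-1$ levels. The rank bound of Ref. [17] gives at most $\sqrt n$ for these processes.

*Remark 2.* One qubit already escapes the classical restriction. The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free subgroup of rank two in $\mathrm{PGL}_2(\mathbb C)$. The resulting process has no finite hidden Markov model. Every product of these matrices and their inverses has trace $2$ modulo $4$, and hence real eigenvalues. It follows that every $T_w$ has nonnegative spectrum. The familiar obstruction, an irrational rotation as in Ref. [14], is absent.

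## V. A Hierarchy of Symmetries

We now drop the bound on the size of the memory. A group has a property *virtually* if a subgroup of finite index has it.

**Theorem 3 (Symmetries Separate the Model Classes)** *A group is isomorphic to a symmetry group of some process in a class on the left if and only if it has the property on the right.*

| | Class of processes | Symmetry groups |
|---|---|---|
| (i) | Finite $\epsilon$-machine | Finite |
| (ii) | Time reversal has a finite $\epsilon$-machine | Finitely generated and virtually abelian |
| (iii) | Finite hidden Markov model | Countable and virtually free abelian |
| (iv) | Finite quantum generator | Embeddable in some $\mathrm{GL}_N(K)$, with $K$ a finitely generated field of characteristic zero |
| (v) | All processes | Countable |

*In every case the process can be chosen mixing, with arbitrarily small $C_\mu$.*

*Proof of necessity.* In (i) the monoid is finite, and in (v) it is countable. In the other cases, assume $G$ is nontrivial and use Lemma 1.

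Choose bases of the $W_J$ and extend them to a basis of $V$. The finitely many operators $f\mapsto f\cdot a$, $a\in\mathcal A$, have entries in a finitely generated field $K\subset\mathbb R$. So do the operators of all words.

*(iv)* The group acts on $\bigoplus_J\operatorname{End}(W_J)$ by conjugation with $R_g$. The factors $c_J(s)$ cancel, so this action has entries in $K$. An element acting trivially fixes every sector and is scalar on each $W_J$. By Lemma 1, the action is faithful.

*(iii)* In Theorem 1 we now have $\mathfrak B=\mathbb C^k$. The elements $g$ with $\Psi_g$ diagonal form a subgroup $L$ of finite index, which fixes every sector. By Eq. (3), its representation on $W$ is a subquotient of a positive diagonal one. Each $W_J$ thus has a basis of common eigenvectors, with positive eigenvalues. Use these bases in defining $K$.

For a word $s$ representing $g\in L$, the eigenvalues of $f\mapsto f\cdot s$ on $W_J$ lie in $K_{>0}$. Their ratios within each $W_J$ depend only on $g$, and depend on it multiplicatively. They all equal $1$ only when $g=e$. So $L$ embeds in a finite power of $K_{>0}$, which is free abelian (App. A). Hence $L$ is free abelian.

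*(ii)* Apply Eq. (5) to the finite reverse machine, with $n$ states. This gives a hidden Markov model for the process whose matrices have at most one nonzero entry in each column. Let $\Lambda$ be the finitely generated multiplicative group generated by those entries.

Each $T_s$ has the same form, with nonzero entries in $\Lambda$. Its nonzero eigenvalues $\theta$ come from cycles of length at most $n$, so $\theta^{n!}\in\Lambda$. The positive numbers with this property form a finitely generated group. The eigenvalues used in (iii) are among them, so $L$ is finitely generated, and so is $G$.

*Proof of sufficiency.* Case (i) is Theorem 2 applied to a permutation group.

*(ii) and (iii).* Let $G$ be countable and virtually free abelian. It has a normal free abelian subgroup $L$ of some finite index $m$. The group $L$ embeds in $\mathbb Q_{>0}$, which is free on the primes. By the wreath product embedding (App. A), $G$ is a group of $m\times m$ monomial matrices with positive rational nonzero entries. Padding with a diagonal $1$ embeds it in $\Gamma(\mathbb C^k)$, where $k=m+1$. If $G$ is finitely generated, Theorem 2 proves (ii).

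For (iii), add a scratch coordinate $x_0$ to $x_1,\dots,x_k$. Take the permutations of $x_1,\dots,x_k$, together with the nonnegative linear maps

$$x_0\leftarrow x_1,\qquad x_1\leftarrow0,\qquad x_1\leftarrow x_1+x_0,\qquad x_0\leftarrow0.\tag{6}$$

Apply these four in order, repeating the third $r$ times. The result multiplies $x_1$ by $r$ and clears $x_0$.

We thus obtain every invertible nonnegative integer monomial matrix on $x_1,\dots,x_k$, with $x_0$ cleared. Modulo scalars these form the group of all rational ones, whose identity is $x_0\leftarrow0$. Lemma 2 completes the case.

*(iv)* Embed $K$ in $\mathbb C$ as $\mathbb Q(z_1,\dots,z_p)$, with all $z_j\neq0$, and let $k=N+1$. To the maps above, add multiplication of $x_0$ by $-1$ and by each $z_j^{\pm1}$. Interleaving these with the additions multiplies $x_1$ by any element of $\mathbb Z[z_1^{\pm1},\dots,z_p^{\pm1}]$.

Up to scalars, we obtain every invertible diagonal matrix over $K$. The scratch coordinate also lets us add $x_1$ to $x_2$. Together with the permutations, these operations give all of $\mathrm{PGL}_k(K)$, which contains $\mathrm{GL}_N(K)$.

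Replace each of our finitely many matrices $C$ by $X\mapsto C^\dagger XC$. Two such maps are proportional exactly when the matrices are. Lemma 2 applies.

*(v)* Embed $G$ in a two-generator group $H$ (App. A), and choose an injection $\theta:H\to(0,1)$. Build a machine with state set $H$. It emits each of the two generators and their inverses with probability $\eta/4$, multiplying the state accordingly. Otherwise it resets to the identity. On a reset from $h$ it emits $b_0$ with conditional probability $\theta(h)$, and $b_1$ otherwise.

The states have distinct morphs, and almost every history determines the state. They are thus the causal states, and $H\subseteq M$. Mixing and the bound on $C_\mu$ follow as in Lemma 2. QED.

*Remark 1.* Crystallographic groups are finitely generated and virtually abelian. Every one of them therefore appears when a suitable *finite* $\epsilon$-machine's process is read backward.

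*Remark 2.* Necessity in (iv) used only $\dim V<\infty$. General finite-dimensional linear models produce more processes than quantum ones [16], but they produce no new symmetry groups.

## VI. Time Reversal

By Theorem 3, reversal can turn finite groups into infinite ones. We now show that, for words forming a group both ways, the difference is always abelian.

Write $M^+=M$. Let $M^-$ identify two words when their reversals are equivalent for the reversed process. It is the opposite monoid of that process's semigroup machine, so it has the same subgroups up to isomorphism. We write $[w]^\pm$ for the classes of $w$.

**Theorem 4 (Reversal Changes Only Translations)** *Consider any process. Let $S$ be a semigroup of words whose images $G^+\subseteq M^+$ and $G^-\subseteq M^-$ are both groups. There are torsion-free abelian normal subgroups $N^\pm\trianglelefteq G^\pm$ such that*

$$G^+/N^+\cong G^-/N^-.$$

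*Proof.* Call a word of $S$ *silent* if it represents the identity of $G^-$. Let $N^+$ be the subgroup of $G^+$ generated by the silent words. Define $N^-$ symmetrically.

*The quotients agree.* For $s\in S$, choose $\bar s\in S$ representing its inverse in $G^-$. If $u$ is silent, then

$$[s]^+[u]^+([s]^+)^{-1}=[su\bar s]^+([s\bar s]^+)^{-1}\in N^+.$$

So $N^+$ is normal. If $[r]^-=[s]^-$, then $r\bar s$ and $s\bar s$ are both silent, so $[r]^+$ and $[s]^+$ agree modulo $N^+$. We get a homomorphism $G^-\to G^+/N^+$, which kills $N^-$. The symmetric construction inverts the induced map.

*$N^+$ is abelian.* Fix a silent word $t$. Let $\tau$ be the reverse causal state, so that $\tau(w)$ is the probability that the past ends in $w$, given the future. For a word $y$, let $\tau'$ be the state reached from $\tau$ by reading $ty$ backward. Almost surely, every silent word fixes $\tau'$ when it is defined. For any word $x$ and silent words $z_i$, therefore,

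$$\mathrm P(xz_1\cdots z_m\,ty)=\mathbb E\Bigl[\tau(ty)\,\tau'(x)\prod_i\tau'(z_i)\Bigr],$$

where the integrand is zero if $\tau(ty)=0$.

This expression is symmetric in the $z_i$. By the Cauchy–Schwarz inequality, it is also log-convex in the number of silent words $v$ replaced by a silent word $u$. Divide by $\mathrm P(x)$ and use Eq. (1). After shrinking $\Omega$, the following hold for every $\sigma\in\Omega$ and every $y$:

* **(a)** $\sigma(z_1\cdots z_mty)$ does not depend on the order of the $z_i$.
* **(b)** For silent $u,v$, the numbers $f(i)=\sigma(u^iv^{m-i}ty)$ satisfy $f(i)^2\le f(i-1)f(i+1)$ for $0<i<m$.

By (a), $uvt\equiv vut$. Cancelling $t$ in $G^+$ shows that $N^+$ is abelian. Each of its elements is thus $[u]^+([v]^+)^{-1}$ for some silent $u,v$.

*$N^+$ is torsion-free.* Suppose $u^k\equiv v^k$, with $u,v$ silent and $k\ge1$. Take $\sigma$ in the set $Y$ belonging to $G^+$. Then $\sigma\cdot u^k=\gamma\,\sigma\cdot v^k$ for some $\gamma>0$. Taking $m=k+1$ and using (a), we get

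$$f(k)=\gamma f(0),\qquad f(k+1)=\gamma f(1).$$

If $f(0)=0$, then (b) gives $f(1)=0$.

If $f(0)>0$, then $f(k)>0$. By (b), a zero before position $k$ would propagate to position $k$, so all the $f(i)$ are positive. The ratios $f(i+1)/f(i)$ are nondecreasing, and the first equals the last. They all equal $\gamma^{1/k}$.

In either case $f(1)=\gamma^{1/k}f(0)$, for every $y$. The words $uv^kt$ and $v^{k+1}t$ therefore send $\sigma$ to the same state. Since $G^+$ acts faithfully on $Y$, cancellation gives $[u]^+=[v]^+$.

The same arguments apply to $N^-$. QED.

**Corollary 3 (Finite Machines Agree on Symmetry)** *If the forward and reverse $\epsilon$-machines are both finite, they have the same symmetry groups up to isomorphism.*

*Proof.* Let $G\subseteq M^+$ be a group. The words representing its elements have as backward image a finite semigroup $D$. For an idempotent $f$ in the minimal ideal of $D$, the set $fDf$ is a group.

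Let $S$ consist of the words for $G$ whose backward class lies in $fDf$. Its backward image is $fDf$. If $t\in S$ represents $f$, then $tst\in S$ for every word $s$ for $G$, so the forward image of $S$ is all of $G$. Finite torsion-free groups are trivial, and Theorem 4 gives $G\cong fDf$. Now exchange the two directions. QED.

*Remark.* The two machines can differ in their numbers of states and in $C_\mu$ [5]. Their simple group divisors, which are the group primes of the Krohn–Rhodes decomposition, are nevertheless the same.

## VII. A Bound on Calculation

Reference [1] asks that patterns be calculable as well as algebraic. For a finite $\epsilon$-machine, the symmetry groups can be listed. For a finite generator, the two demands conflict.

**Theorem 5 (Symmetry Is Undecidable)** *No algorithm decides whether a hidden Markov model with rational entries has a nontrivial symmetry group. This holds for models with 21 states, the alphabet being part of the input.*

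*Proof.* We reduce from Post's correspondence problem (App. A). The numerical encoding of words, and the use of a square to test equality, are standard for probabilistic automata [20].

Given morphisms $\alpha,\beta$, let $a(w)$ and $b(w)$ be the base-three values of $\alpha(w)$ and $\beta(w)$. Put

$$v(w)=(1,\ a,\ b,\ a^2,\ ab,\ b^2,\ 1_{w=\lambda}).$$

Appending a letter changes $a$ and $b$ by affine maps with nonnegative integer coefficients. Hence $v(wj)=v(w)N_j$ for nonnegative integer matrices $N_j$. Define linear functionals with nonnegative coefficients by

$$\varphi=1+a^2+b^2+1_{w=\lambda},\qquad\psi=1+2ab.$$

On $v(w)$ we have $\varphi\ge\psi>0$, with equality exactly when $w$ is a solution.

On three copies of $\mathbb R^7$, take $\Theta_j=N_j\oplus N_j\oplus N_j$ and

$$(x_1,x_2,x_3)\Theta_{\#}=\bigl(\psi(x_2)\,v(\lambda),\ \psi(x_1)\,v(\lambda),\ \varphi(x_3)\,v(\lambda)\bigr).$$

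Use Eq. (4), with rational $c$ and with $\rho_0\propto(v(\lambda),2v(\lambda),v(\lambda))$. As in Lemma 2, causal states correspond injectively to reachable rays. Each has the form $(c_1v(w),c_2v(w),c_3v(w))$ with all $c_i>0$. Every word without resets is possible in every causal state.

Suppose $w$ is a solution, and let $z=w\#$. The word $z$ sends every state to one built on $v(\lambda)$. On such states it exchanges $c_1$ and $c_2$, up to a common factor in all three coefficients. So $z^3\equiv z$, while $z$ and $z^2$ differ at $\rho_0$. These two words form a group of order two.

Suppose there is no solution. Each $\#$ then strictly increases $c_3/(c_1+c_2)$, and the letters $j$ leave this ratio unchanged. Each letter $j$ strictly increases $a$. No nonempty word without resets is therefore idempotent.

For any symmetry group, then, either $S_1$ contains a word with a reset, or $S_1=\{\lambda\}$. In the first case $Y$ has at most one point. In the second, $ss'=\lambda$ forces $s=\lambda$. Either way the group is trivial. QED.

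## VIII. Concluding Remarks

### A. Discussion

We began with groups defined entirely by an observer's predictions, and found that every finite generator must accommodate them. Classical memory permits only permutations and translations of log-odds. Quantum memory permits projective linear groups. Thus the algebra of an $\epsilon$-machine carries information about the source that $C_\mu$ does not, since every class in Theorem 3 realizes all its groups at arbitrarily small $C_\mu$.

### B. Limitations of the Results

1. Processes are stationary and have finite alphabets. Our constructions do not minimize the alphabet.
2. At a fixed memory size, the characterization is exact for finitely generated groups. For other groups, Theorem 1 gives only a necessary condition.
3. Theorem 4 assumes that the words form a group in both directions. Corollary 3 derives this from the finiteness of both machines.
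4. Relations in $M$ are exact equalities, which a perturbation can destroy.

The memory bounds are more stable than the last point suggests. Generators of bounded size form a compact set, so the processes they generate form a closed one. A lower bound proved by symmetry therefore persists in a neighborhood of the process. We have not estimated the size of that neighborhood.

### C. Directions for Future Work

A quantitative form of Theorem 1, for words that act as a group only approximately, would turn these bounds into statistical tests. It would also be useful to know the least number of hidden states at which Theorem 5 holds.

## Appendix A: Borrowed Results

**Ranges of idempotents.** The range of a unital CP idempotent $E$ on a finite-dimensional $C^*$-algebra is completely order isomorphic to a $C^*$-algebra, with product $(XX')E$ [10, Thm. 3.1]. This product is commutative if the original one is.

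For a nonzero CP idempotent that is not unital, let $Z=1E$ have support $p$. The range lies in $p\mathfrak Ap$, and $ZE=Z$. Restrict $E$ to that corner and conjugate it by $X\mapsto Z^{-1/2}XZ^{-1/2}$. The result is a unital CP idempotent, so the same conclusion holds.

**Motions.** A unital complete order automorphism of a $C^*$-algebra is a $*$-automorphism [21]. Normalizing a general complete order automorphism by its value at $1$ gives the form $X\mapsto C^\dagger XC$ used in Sec. III B.

**Fields.** The multiplicative group of a field finitely generated over $\mathbb Q$ is the product of a finite cyclic group and a free abelian group [22].

**Groups.** If $L$ is normal in $G$ with finite index $m$, then $G$ embeds in $L^m\rtimes\mathrm{Sym}(m)$ [23]. Every countable group embeds in a group with two generators [24].

**Post's problem.** Given two morphisms $\alpha,\beta:\{1,\dots,m\}^*\to\{1,2\}^*$ that erase no letter, it is undecidable whether there is a *solution*, meaning a nonempty word $w$ with $\alpha(w)=\beta(w)$ [25].

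## Glossary of Notation

| Symbol | Description | Where introduced |
|---|---|---|
| $\sigma$, $\sigma^w$ | Causal state, and its successor on reading $w$ | Sec. III A |
| $M$ | Semigroup machine | Def. 1 |
| $G$, $e$ | Symmetry group and its identity | Def. 2 |
| $S$, $S_1$, $Y$ | Words for $G$, words for $e$, states fixed by $e$ | Sec. III A |
| $\mathfrak A$, $T_w$ | Memory and transition maps of a generator | Def. 3 |
| $\hat X$, $V$ | Word function of $X$, span of the causal states | Sec. III B |
| $\Gamma(\mathfrak B)$ | Motions of the memory $\mathfrak B$ | Def. 4 |
| $J$, $\chi_J$, $W_J$ | A sector, its word probabilities, its span | Def. 5 |
| $M^\pm$ | Forward and backward monoids | Sec. VI |
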